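# Link Dynamics and Foresight Matter Only up to a Constant Factor in Single-Destination Traffic Assignment with Holding and a Demand Margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper considers minimizing total travel time in a network with one destination, fixed capacities and unlimited storage, where divisible traffic may be held on arcs. It compares exit-function, point-queue and platoon-dispersion models that have the same steady-state data. For every $\delta>0$ and each of these models, a policy is constructed that uses no forecast. On every input sequence, its cost is at most $29/\delta$ times the perfect-information optimum, in any of the models, for inputs larger by the factor $1+\delta$. The bound does not depend on the network, the horizon or the input distribution, and the order $1/\delta$ is best possible. Each period requires only convex programs of polynomial size.

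**Keywords:** stochastic programming, traffic assignment, link models, value of information.

## 1. Introduction

A dynamic traffic assignment model requires two things that a static model does not: a description of how traffic moves along an arc, and a description of future inputs. For the first, Merchant and Nemhauser [16] let the outflow of an arc be a concave function of its load. Carey [5] obtained a convex program by allowing traffic to be held. Point queues (Vickrey [20]) and platoon dispersion (Robertson [17]) are common alternatives. These models can agree in every steady state and still give very different transients.

For the second, Birge and Ho [4] placed the exit-function model on a scenario tree and applied nested decomposition. Such a tree generally grows exponentially with the horizon. Recent bounds for sampled decomposition are polynomial in the horizon, but they assume independent stages and are exponential in the state dimension (Leclère [15]).

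Neither description is known accurately in practice, so it is important to know how much the attainable cost depends on them. Small errors of timing might be expected to compound as traffic passes through many bottlenecks.

Earlier work covers special cases. Ford and Fulkerson [11] built optimal dynamic flows from static flows. Köhler and Skutella [14] and Baumann and Köhler [3] obtained constant-factor approximations with flow-dependent transit times, for one origin whose supply is available at the start. For inputs that keep arriving, Awerbuch and Leighton [2] and Aiello et al. [1] gave queue bounds that grow with the network. Chen, Im and Petety [7] obtained factors independent of size when the residual optimal cost is supermodular. Their applications include networks that flow crosses instantaneously. An exit function, however, spreads a platoon over several periods in prescribed proportions. The residual problem is then not a network flow problem, and the usual proof of supermodularity does not apply.

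In this paper, we show that with one destination and a demand margin the errors need not compound. Let $Q(F)$ be the optimal cost of a sequence of *static* assignments, linked only by waiting, for inputs $F$. Let $W(F)$ be the optimal cost with perfect information in any of the link models above. Under the assumptions of Section 2, which include holding and unlimited storage, we construct a nonanticipative policy whose cost $Z(F)$ satisfies

$$\tfrac12\,Q(F)\;\le\; W(F)\;\le\; Z(F)\;\le\;\frac{10\sqrt2}{\delta}\,Q\big((1+\delta)F\big).$$

The outer terms depend only on steady-state data. The inequalities therefore bound the effects of both the link model and perfect information. To our knowledge, no bound independent of network size was known for either effect in the exit-function model with time-varying inputs.

The main step, in Section 3, is a rule that executes any sequence of static assignments with spare capacity on the dynamic network. Section 4 chooses those assignments by adapting an argument of Chadha et al. [6] and of [7]. Section 5 shows that the margin is necessary. Comparison with an optimum for larger demand follows Roughgarden and Tardos [18].

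## 2. Multistage Formulation and Link Models

The notation includes:

- $G=(\mathcal N,\mathcal E)$, a directed graph with destination $n$;
- $A(q)$ and $B(q)$, the arcs leaving and entering node $q$;
- $t=0,\dots,N$, the periods;
- $F_t(q)\ge0$, the input at node $q\ne n$ in period $t$;
- $d_j(t)\ge0$ and $w_j(t)\ge0$, the traffic entering and leaving arc $j$ in period $t$;
- $x_j(t)$, the load of arc $j$ at the start of period $t$.

We write $|x|=\sum_j x_j$ and $a_+=\max\{a,0\}$. The first two assumptions concern the network.

**(A1)** Traffic is divisible, storage is unlimited, and $x(0)=0$. No arc leaves $n$, and every node has a path to $n$.

**(A2)** Each arc $j$ has a finite nonempty set $K(j)$ of *segments*. Segment $e$ has a capacity $c_e\in(0,\infty)$ and a time $\tau_e\ge1$, both constant. The load needed to sustain a steady flow $f$ is

$$C_j(f)=\min\Big\{\sum_{e\in K(j)}\tau_ef_e:\ \sum_{e\in K(j)}f_e=f,\ 0\le f_e\le c_e\Big\},$$

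with $C_j(f)=\infty$ above capacity.

A *link model* specifies which histories $(d_j,w_j)$ are admissible on each arc. The assignment problem is

$$\min\ \sum_{t=0}^N|x(t)|\tag{1.0}$$

subject to

$$x_j(t+1)=x_j(t)+d_j(t)-w_j(t),\tag{1.1}$$

$$\sum_{j\in A(q)}d_j(t)=F_t(q)+\sum_{j\in B(q)}w_j(t),\quad q\ne n,\tag{1.2}$$

$$(d_j,w_j)\text{ admissible for every }j.\tag{1.3}$$

Let $W(F)$ be its infimum. When $F$ is random on a finite scenario tree, let $R(F)$ be the infimum of the expected cost over *nonanticipative* solutions, whose period $t$ decisions depend only on $F_0,\dots,F_t$.

For $\kappa\ge1$, a link model is *$\kappa$-regular* if it satisfies two more assumptions.

**(A3)** Every admissible history has a *through flow* $f_j(t)\ge0$ such that

$$\sum_{i\le t}w_j(i)\le\sum_{i\le t}f_j(i)\le\sum_{i<t}d_j(i)\ \text{ for all }t,\qquad \sum_{t=0}^NC_j(f_j(t))\le\sum_{t=0}^Nx_j(t).$$

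**(A4)** Each segment has a given travel-time distribution $X_e$ on the positive integers, with $\mathrm E X_e^2\le\kappa^2\tau_e^2$. Whenever *starts* $b_e(t)\in[0,c_e]$ satisfy $\sum_{i\le t}\sum_{e\in K(j)}b_e(i)\le\sum_{i\le t}d_j(i)$ for all $t$, the following outflow is admissible:

$$w_j(t)=\sum_{e\in K(j)}\sum_{k=1}^t\Pr(X_e=k)\,b_e(t-k).\tag{2}$$

Assumption (A3) says that moving traffic costs at least what it costs in steady state. Assumption (A4) says that the arc can be operated as an entrance queue that feeds metered lanes. The law of $X_e$ describes how a cohort spreads out, so (2) is deterministic. Replacing $X_e$ by $\min\{X_e,H\}$, where $H=N+1$, does not change (2). We therefore assume $X_e\le H$.

The following models are covered.

*Exit functions.* The constraint is $w_j(t)\le g_j(x_j(t))$, where $g_j(x)=\max\{f:C_j(f)\le x\}$. These are the concave, piecewise linear, saturating functions of [4], with slopes $1/\tau_e$. As in [5], holding is allowed. The ordered solution property of [4] is not imposed.

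*Point queues.* The $\tau_e$ are integers, and the admissible histories are those of (A4) with $X_e=\tau_e$.

*Series models.* The arc is cut into consecutive pieces. Piece $i$ has capacities $c_e$ and times $\omega_i\tau_e\ge1$, where $\sum_i\omega_i=1$, and it has its own link model. Examples are any number of exit-function cells, and platoon dispersion, in which a fixed delay is followed by a geometric one.

**Lemma 1.** Exit-function models are $\sqrt2$-regular, and point queues are $1$-regular. A series of $\kappa$-regular pieces is $\kappa$-regular.

**Proof:** For exit functions, (A3) holds with $f_j=w_j$, since $w_j\le C_j(w_j)\le x_j$. For (A4), let $X_e$ be geometric with mean $\tau_e$, so that $\mathrm EX_e^2<2\tau_e^2$. The outflow of segment $e$ in (2) is at most $c_e$, and it equals the segment's load divided by $\tau_e$. Hence $C_j(w_j)\le x_j$, as required.

For point queues, again take $f_j=w_j$. A unit that leaves segment $e$ by period $N$ has been counted in $\tau_e$ loads, which gives (A3).

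For a series, let $f^i$ be the through flow of piece $i$, and put $f=\sum_i\omega_if^i$. Each $f^i$ satisfies the cumulative inequalities for the whole arc. Piece $i$ has load function $\omega_iC_j$, so convexity of $C_j$ gives (A3). For (A4), start the outflow of each segment immediately on the same segment of the next piece. The travel times add independently, and Minkowski's inequality bounds the second moment of their sum. ■

We next define the static comparison problem on a graph $G^*$. Its vertices are the nodes of $G$ and one *queue* for each arc $j$. For $j\in A(q)$, an edge with time zero and infinite capacity joins $q$ to queue $j$. Each segment $e$ is an edge with time $\tau_e$ and capacity $c_e$. It runs from the queue $j(e)$ of its arc to the head $h(e)$ of that arc.

For a flow $f\ge0$ on $G^*$, let $\partial f$ be the vector of net outflows at vertices other than $n$, and let $\tau f=\sum_e\tau_ef_e$. A *dispatch* of $F_t$ is a vector $a\ge0$, supported on the queues, with $\sum_{j\in A(q)}a_j=F_t(q)$ for $q\neq n$. The *quasi-static problem*, with stocks $z(t)$ at the vertices other than $n$, is

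$$\begin{aligned}Q(F)=\min\ &\sum_{t=0}^N\big(|z(t)|+\tau f(t)\big)\\ \text{subject to }\ &z(t+1)=z(t)-\partial f(t)+a(t),\quad z(0)=0,\\ &\partial f(t)\le z(t),\quad 0\le f(t)\le c,\quad a(t)\text{ a dispatch of }F_t.\end{aligned}\tag{3}$$

In this minimum-cost flow problem, traffic pays for its travel time but moves instantaneously.

**Lemma 2.** Under (A1)–(A3), $Q(F)\le2W(F)$.

**Proof:** Take a feasible solution of (1) and its through flows. Divide each $f_j(t)$ among the segments at cost $C_j(f_j(t))$. Choose a dispatch $a(t)\le d(t)$, and send $d_j(t)-a_j(t)$ on the edge entering queue $j$. The resulting stocks are

$$z_j(t)=\sum_{i<t}\big(d_j(i)-f_j(i)\big),\qquad z_q(t)=\sum_{j\in B(q)}\sum_{i<t}\big(f_j(i)-w_j(i)\big).$$

By (A3), this solution is feasible for (3), $|z(t)|\le|x(t)|$, and $\sum_t\tau f(t)\le\sum_t|x(t)|$. ■

## 3. Executing Static Assignments

Fix a $\kappa$-regular model and $0<\epsilon<1/2$. Put

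$$\theta=1-2\epsilon,\qquad T_e=\kappa\tau_e.$$

We operate the arcs as in (A4). The *state* $(u,\nu)$ consists of the queue contents $u_j$ and the amounts $\nu_q(k)$, $0\le k<H$, that are already moving and will reach node $q$ after $k$ more periods. We set $\nu_q(H)=0$.

In each period, a vector $r\ge0$ of new traffic joins the queues. A *decision* consists of splits $s_j\ge0$, with $\sum_{j\in A(q)}s_j=\nu_q(0)$ for $q\ne n$, and starts $b_e\in[0,c_e]$. The next state is

$$\begin{aligned}u_j'&=u_j+r_j+s_j-\sum_{e\in K(j)}b_e,\\ \nu_q'(k)&=\nu_q(k+1)+\sum_{e:\,h(e)=q}\Pr(X_e=k+1)\,b_e,\end{aligned}\tag{4}$$

and we require $u'\ge0$.

Decisions will be chosen by means of a potential function. Define

$$\Gamma(y,p)=\min\{(1-\epsilon)y-p,\ \theta y\}.$$

This function is concave, increasing in $y$ and nonincreasing in $p$. It satisfies

$$\Gamma(y+T,\,p+\epsilon T)=\Gamma(y,p)+\theta T,\tag{5}$$

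$$\Gamma(y,p)-\Gamma(\ell,\pi)\ge\theta(y-\ell)-(p-\pi)_+\quad\text{for }y\ge\ell.\tag{6}$$

A *price system* consists of a level $y_j\ge0$ for each queue and, for each node, levels $y_q(k)\ge0$, $0\le k\le H$, and prices $p_q(k)$, $0\le k<H$. All levels and prices at $n$ are zero. We require

$$y_q(0)\le y_j\quad\text{for }j\in A(q),\tag{7.1}$$

$$0\le p_q(k)\le y_q(k),\tag{7.2}$$

$$\tfrac12y_q(k+1)^2\le\tfrac12y_q(k)^2+\Gamma\big(y_q(k),p_q(k)\big).\tag{7.3}$$

The level of segment $e$ is

$$\ell_e=\Big(\mathrm E\big[(y_{h(e)}(X_e)+T_e)^2\big]\Big)^{1/2}.$$

Let

$$L(u,\nu;y,p)=\sum_ju_j(y_j+\epsilon)+\sum_{q,k}\nu_q(k)p_q(k)-\tfrac12\sum_ec_e\big(y_{j(e)}^2-\ell_e^2\big)_+,\tag{8}$$

and let $V(u,\nu)$ be the supremum of $L$ over all price systems.

The prices can be read as forecasts of the cost of an arriving vehicle. They may jump when a platoon is due, which makes timing important. The levels dominate the prices but rise slowly, so a delay changes them little. Because (7.3) is convex in the squared levels, it survives averaging over a travel-time distribution.

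The static part of (8) was suggested by the evacuation problem of Hajek and Ogier [13]. The comparison (12) below uses the principle of Crandall and Tartar [8] that a monotone conservative map is nonexpansive in $L^1$.

**Lemma 3.**

a.) Every price system satisfies $y_q(k+1)\le y_q(k)+\theta$ and $\ell_e\le y_{h(e)}(0)+2T_e$.

b.) $V$ is finite and nonnegative, and $V(0,0)=0$.

c.) With the squared levels and the prices as variables, the price systems form a convex set on which $L$ is concave.

**Proof:** By (7.3), $y_q(k+1)^2\le y_q(k)^2+2\theta y_q(k)\le(y_q(k)+\theta)^2$. Thus $y_q(k)\le y_q(0)+k$, and Minkowski's inequality completes (a).

Put $\Delta_e=(y_{j(e)}-\ell_e)_+$. Applying (a) and (7.1) along a simple path to $n$ gives $y_j\le\sum_e(\Delta_e+2T_e)$. Every price is at most $H+\max_jy_j$. For a fixed state, the positive terms of (8) thus grow at most linearly in $\Delta$, while the subtracted term is at least $\frac12\sum_ec_e\Delta_e^2$. Hence $V$ is finite. The zero system gives $V\ge0$, and $L(0,0;y,p)\le0$. This proves (b).

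Each level is a concave function of its square. Therefore $\ell_e^2$, and the right sides of (7.2) and (7.3), are concave in the stated variables. Constraint (7.1) is linear after squaring. This proves (c). ■

The *execution rule* chooses a decision that minimizes

$$\epsilon\sum_eT_eb_e+V(u',\nu').\tag{9}$$

This is a convex program, since $V$ is a supremum of affine functions of the state. The next lemma is the central estimate.

**Lemma 4.** Suppose that $r\ge0$ is supported on the queues and that $r=\partial f$ for a flow $0\le f\le\theta c$ on $G^*$. Then the execution rule gives

$$V(u',\nu')+\epsilon\Big(|u|+\sum_eT_eb_e\Big)\le V(u,\nu)+2\kappa\,\tau f.$$

**Proof:** The decisions form a nonempty polytope. The function $\epsilon\sum_eT_eb_e+L(u',\nu';y',p')$ is continuous, affine in the decision, and concave in the price system in the variables of Lemma 3(c). By the minimax theorem (Sion [19]), the minimum over decisions and the supremum over price systems may be interchanged. It therefore suffices to fix a price system $(y',p')$ and prove

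$$\min_{s,b}\Big\{\epsilon\sum_eT_eb_e+L(u',\nu';y',p')\Big\}\le V(u,\nu)-\epsilon|u|+2\kappa\,\tau f.$$

We do this by extending $(y',p')$ one period backward.

*The linear program.* Let $\ell_e'$ be the segment levels of the fixed system. In the minimization, a start on $e$ has unit cost

$$\pi_e=\epsilon T_e+\mathrm E\,p'_{h(e)}(X_e-1)\ge0.$$

Linear programming duality gives multipliers $P_j\le y_j'+\epsilon$ for the queue equations in (4) such that the minimum equals

$$\begin{aligned}&\sum_jP_j(u_j+r_j)+\sum_{q\ne n}\nu_q(0)\min_{j\in A(q)}P_j+\sum_{q,k}\nu_q(k+1)p_q'(k)\\&\qquad-\sum_ec_e\Big[(P_{j(e)}-\pi_e)_++\tfrac12\big(y_{j(e)}'^{\,2}-\ell_e'^{\,2}\big)_+\Big].\end{aligned}\tag{10}$$

Raising a negative $P_j$ to zero does not decrease (10), so we may take $P\ge0$.

*The new price system.* Define $y_j\ge0$ by

$$\tfrac12y_j^2+\Gamma(y_j,P_j)=\tfrac12y_j'^{\,2}.\tag{11}$$

The left side is continuous, strictly increasing and unbounded in $y_j$, and it is nonpositive at zero. The solution is therefore unique. At $y_j=P_j$, the left side is at most

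$$\tfrac12P_j^2-\epsilon P_j\le\tfrac12(P_j-\epsilon)_+^2\le\tfrac12y_j'^{\,2}.$$

Hence $y_j\ge P_j$.

For $q\ne n$, set

$$y_q(0)=\min_{j\in A(q)}y_j,\qquad p_q(0)=\min_{j\in A(q)}P_j,$$

$$y_q(k+1)=y_q'(k),\qquad p_q(k+1)=p_q'(k).$$

Keep all entries at $n$ equal to zero. Conditions (7.1) and (7.2) hold, and (7.3) is inherited for $k\ge1$. For $k=0$, take $j\in A(q)$ with $y_j=y_q(0)$. Then $y_q(1)\le y_j'$ and $p_q(0)\le P_j$, so (11) implies (7.3). After the last entry of each sequence is dropped, $(y,p)$ is a price system. Denote its segment levels by $\ell_e$.

*The segments.* Fix $e$, and write $j=j(e)$, $h=h(e)$ and $T=T_e$. Apply (7.3), Lemma 3(a) and (5) to the sequences before truncation. For $1\le k\le H$, they give

$$\tfrac12\big(y_h(k+1)+T\big)^2-\tfrac12\big(y_h(k)+T\big)^2\le\Gamma\big(y_h(k)+T,\ p_h(k)+\epsilon T\big).$$

Average this over $k=X_e$. We have $\mathrm E[y_h(X_e)+T]\le\ell_e$ and $\mathrm E[p_h(X_e)+\epsilon T]=\pi_e$. Concavity and monotonicity of $\Gamma$ then give

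$$\tfrac12\ell_e'^{\,2}\le\tfrac12\ell_e^2+\Gamma(\ell_e,\pi_e).$$

If $y_j>\ell_e$, subtract this inequality from (11) and use (6). The result implies

$$\tfrac12\big(y_j^2-\ell_e^2\big)_++\theta(y_j-\ell_e)_+\le\tfrac12\big(y_j'^{\,2}-\ell_e'^{\,2}\big)_++(P_j-\pi_e)_+.\tag{12}$$

If $y_j\le\ell_e$, then (12) holds because its left side is zero.

*The new traffic.* Use $y_j$ and $y_q(0)$ as vertex potentials on $G^*$. Since $r=\partial f$, the sum $\sum_jy_jr_j$ equals the total, over all edges, of flow times potential drop. By (7.1), the drop is nonpositive on edges entering queues. Lemma 3(a) and $f\le\theta c$ give

$$\begin{aligned}\sum_jP_jr_j\le\sum_jy_jr_j&\le\sum_ef_e\big(y_{j(e)}-y_{h(e)}(0)\big)\\&\le\theta\sum_ec_e\big(y_{j(e)}-\ell_e\big)_++2\kappa\,\tau f.\end{aligned}\tag{13}$$

Substitute (12), (13) and $P_ju_j\le y_ju_j$ into (10). The terms multiplied by $\theta$ cancel, leaving at most

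$$L(u,\nu;y,p)-\epsilon|u|+2\kappa\,\tau f.$$

Since $L(u,\nu;y,p)\le V(u,\nu)$, the lemma follows. ■

**Corollary 1.** Start from the empty state. Suppose that the new traffic $r(t)=\partial f(t)$ satisfies the hypothesis of Lemma 4 in every period. Under the execution rule, the total load of this traffic over periods $0,\dots,N$ is at most

$$\frac{2\kappa}{\epsilon}\sum_{t=0}^N\tau f(t).$$

**Proof:** A unit started on $e$ contributes at most $\mathrm EX_e\le T_e$ to the loads while it is moving. The total load is therefore at most $\sum_t\big(|u(t)|+\sum_eT_eb_e(t)\big)$. Sum Lemma 4 over $t$, and use Lemma 3(b). ■

In particular, suppose that each period's input has a static assignment within the fraction $\theta$ of capacity. Dispatch the input along that assignment and apply the execution rule. The dynamic cost is then at most $2\kappa/\epsilon$ times the sum of the static costs, however abruptly the inputs and routes change.

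## 4. A Policy for Arbitrary Inputs

General inputs may exceed capacity. We keep them in *reserve* on their first arcs and release them as static assignments.

Let $U_t(z)$ be the optimal value of (3) over periods $t,\dots,N$, with initial stock $z$, no further inputs and capacities $\theta c$. Put $U_t=0$ for $t>N$. Each $U_t$ is convex, and $U_{t+1}\le U_t$.

Part (a) of the next lemma is the substitutes property of network flows (Gale and Politof [12]). Part (b) is analogous to the result of Fleischer and Skutella [10] that intermediate storage is unnecessary. We include both proofs.

**Lemma 5.**

a.) For $z,a,a'\ge0$,
$$U_t(z+a+a')+U_t(z)\ge U_t(z+a)+U_t(z+a').$$

b.) Let $z$ be supported on the queues. Among the optimal plans for $U_t(z)$, take one that minimizes $\sum_{i=t}^N\|\partial f(i)\|_2^2$. Then $0\le\partial f(t)\le z$.

**Proof:** The value $U_t$ is a minimum-cost flow value on a time-expanded network with one sink, which also absorbs the final stocks. Take optimal flows for $z$ and $z+a+a'$. Decompose their difference into paths and cycles that agree with it in sign on every edge. Divide these into two parts, carrying supplies $a$ and $a'$. Adding either part to the flow for $z$ keeps every edge flow between its two original values. This gives feasible flows for $z+a$ and $z+a'$ with the same total cost as the original pair, proving (a).

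For (b), write $r(i)=\partial f(i)$. We first show that, for $t\le i<N$,

$$z_v(i+1)>0\quad\text{implies}\quad r_v(i+1)\le r_v(i).\tag{14}$$

Suppose not. A sign-respecting decomposition of $f(i+1)-f(i)$ then contains a path from $v$, ending either at $n$ or at a vertex $v'$ with $r_{v'}(i+1)<r_{v'}(i)$. Add a small multiple of this path to $f(i)$ and subtract it from $f(i+1)$. Edge flows stay between their old values, and the total flow cost is unchanged. The only stock affected is $z(i+1)$, where a small amount moves from $v$ to $v'$ or leaves the network. The plan remains feasible and optimal, but the sum of squares decreases. This contradiction proves (14).

Now suppose $r_v(t)<0$. By (14) and induction, the stock at $v$ increases in every period from $t$ on. A path decomposition of $f(t)$ contains a path to $v$ from a vertex with positive net outflow. That vertex has positive initial stock, so it is a queue, and the path has positive cost. Removing a small amount of flow from this path preserves feasibility and every total $|z(i)|$. It lowers the cost, a contradiction. ■

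The complete procedure follows. Ties are broken by a fixed rule.

**Static Assignment and Execution (SAE)**

**0. Initialization.** Given $\delta>0$, let $\epsilon=2\delta/(5(1+\delta))$ and $\theta=1-2\epsilon$. Set the reserves $z$ and the state $(u,\nu)$ to zero. Let $t=0$.

**1. Release.** Find the plan of Lemma 5(b) for $U_t(z(t))$. Let $f(t)$ be its first flow. Put $r(t)=\partial f(t)$ and $\bar z=z(t)-r(t)$.

**2. Dispatch.** Observe $F_t$. Choose a dispatch $a(t)$ that minimizes $U_{t+1}(\bar z+a(t))$. Let $z(t+1)=\bar z+a(t)$.

**3. Execute.** Minimize (9) with new traffic $r(t)$, and update $(u,\nu)$ by (4). Implement $d_j(t)=s_j+a_j(t)$ and the outflows (2). If $t=N$, stop. Otherwise, increase $t$ by one and return to 1.

A release only moves traffic from the reserve of an arc to the queue of the same arc. Cumulative starts thus never exceed cumulative admissions, and the solution is feasible by (A4). It uses neither future inputs nor their distribution.

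Steps 1 and 2 require linear programs and one convex quadratic program. Step 3 is a convex–concave saddle problem. The numbers of variables and constraints are polynomial in $N$ and the size of $G^*$. An error of at most $\eta$ in each minimization of (9) adds at most $(N+1)\eta/\epsilon$ to the bound below.

**Theorem 1.** Assume (A1)–(A4). For every $\delta>0$ and every input sequence $F$, the cost $Z(F)$ of SAE satisfies

$$\tfrac12Q(F)\le W(F)\le Z(F)\le\frac{10\kappa}{\delta}\,Q\big((1+\delta)F\big).$$

**Proof:** Only the last inequality remains. Let $\lambda=\theta(1+\delta)=1+\delta/5$. Multiply an optimal solution for $Q((1+\delta)F)$ by $\theta$. This gives stocks $z^*(t)$, flows $f^*(t)\le\theta c$ and dispatches $a^*(t)$ of $\lambda F_t$. Following [6, 7], define

$$\Phi_t=(1+\lambda)\,U_t(z(t))-U_t\big(z(t)+z^*(t)\big).$$

Then $\Phi_0=\Phi_{N+1}=0$. Fix $t$ and suppress it. Write $U=U_{t+1}$ and $\bar z^*=z^*-\partial f^*$.

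By Step 1, $U_t(z)=|z|+\tau f+U(\bar z)$. From the stock $z+z^*$, one may use $f$ in period $t$ and, if $t<N$, use $f^*$ in period $t+1$. Since $U_{t+2}\le U$,

$$U_t(z+z^*)\le2|z|+2|z^*|+\tau f+\tau f^*+U(\bar z+\bar z^*).$$

Therefore

$$(1+\lambda)U(\bar z)-U(\bar z+\bar z^*)\le\Phi_t-(\lambda-1)|z|-\lambda\,\tau f+2|z^*|+\tau f^*.\tag{15}$$

Let $D=U(\bar z+a)-U(\bar z)$. The vector $a^*/\lambda$ is a dispatch of $F_t$. Convexity and Step 2 give

$$U(\bar z+a^*)-U(\bar z)\ge\lambda\big(U(\bar z+a^*/\lambda)-U(\bar z)\big)\ge\lambda D.$$

Two applications of Lemma 5(a) now yield

$$U(\bar z+\bar z^*+a+a^*)-U(\bar z+\bar z^*)\ge U(\bar z+a+a^*)-U(\bar z)\ge(1+\lambda)D.$$

Hence $\Phi_{t+1}$ is at most the left side of (15). Summing over $t$ gives

$$\frac\delta5\sum_t|z(t)|+\lambda\sum_t\tau f(t)\le2\theta\,Q\big((1+\delta)F\big).\tag{16}$$

The load of an arc consists of its reserve and its released traffic. By Lemma 5(b), Corollary 1 applies to the releases, so

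$$Z(F)\le\sum_t|z(t)|+\frac{2\kappa}{\epsilon}\sum_t\tau f(t).$$

Since $2\kappa/\epsilon=5\kappa\lambda/(\theta\delta)$ and $\kappa/\theta\ge1$, the right side is at most $5\kappa/(\theta\delta)$ times the left side of (16). ■

**Corollary 2.** Consider two link models on the same network, with the same data (A2). Suppose that the first is $\kappa$-regular and the second satisfies (A3). With subscripts denoting the models, for every $\delta>0$ and every $F$,

$$W_1(F)\le Z_1(F)\le\frac{20\kappa}{\delta}\,W_2\big((1+\delta)F\big).$$

On every finite scenario tree, with arbitrary dependence between nodes and periods,

$$\mathrm E\,W_1(F)\le R_1(F)\le\frac{20\kappa}{\delta}\,\mathrm E\,W_2\big((1+\delta)F\big).$$

For exit functions, point queues and their series, the factor is less than $29/\delta$.

**Proof:** Apply Theorem 1 to the first model and Lemma 2 to the second. SAE is nonanticipative, so $R_1(F)\le\mathrm E\,Z_1(F)$. Lemma 1 gives the last statement. ■

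Taking both models to be the exit-function model bounds the value of perfect information in the formulation of [4], with holding and the travel-time objective. Taking the second to be a subdivision of the first bounds the effect of spatial discretization, uniformly in the number of cells.

## 5. Lower Bound Examples

Lack of foresight alone forces a factor of order $1/\delta$, and so does a change of link model alone.

**Theorem 2.** There is an absolute constant $c_0>0$ such that, for every $0<\delta\le1$:

a.) some exit-function problem with four arcs and two scenarios has
$$R(F)\ge\frac{c_0}{\delta}\,\mathrm E\,W\big((1+\delta)F\big);$$

b.) some deterministic problem with two arcs has
$$W_1(F)\ge\frac{c_0}{\delta}\,W_2\big((1+\delta)F\big),$$
where model 1 uses exit functions and model 2 uses point queues.

For $\delta=0$, both ratios are unbounded.

**Proof:** Let $m=\lceil1/\delta\rceil+1$ and $N=3m^2$. Every arc has one segment of capacity one. Its time is one unless stated otherwise. We describe the larger inputs $(1+\delta)F$.

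Both examples use the same estimate. Suppose that at the start of period $t_0$ at least $\mu$ units must still leave through an arc $\beta$, the only arc out of its tail. Suppose also that $F$ adds $1/(1+\delta)\ge1-\delta$ units at that tail in every period from $t_0$ on. After $k$ periods, at least $\mu-k\delta$ units remain. If $t_0+\mu/\delta\le N$, the cost is therefore at least $\mu^2/(2\delta)$.

For (a), an origin has arcs to nodes $v_1$ and $v_2$, each of which has an arc to $n$. The origin receives $2m$ units in period 0. From period 1 on, one of $v_1,v_2$, chosen with equal probabilities, receives one unit per period.

With perfect information, the initial traffic takes the other branch. The cost is at most $2m(2m+1)+N\le9m^2$. Under $F$, a nonanticipative solution commits an amount $\mu\le2m$ to the branch that receives the stream, and $\mathrm E\mu=m/(1+\delta)\ge m/2$. By the estimate and Jensen's inequality, its expected cost is at least $m^2/(8\delta)$.

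For (b), an arc of time $m$ joins the origin to a node $v$, and $\beta$ joins $v$ to $n$. The origin receives one unit in each of periods $0,\dots,m-1$. Node $v$ receives one unit in every period from $2m$ on.

With point queues, the platoon reaches $v$ in periods $m,\dots,2m-1$, and no traffic waits. The cost is at most $m(m+1)+N\le5m^2$. With exit functions, the first arc discharges at most the fraction $1/m$ of its load in each period. Under $F$, its load at the start of period $2m$ is thus at least

$$\frac m{1+\delta}\Big(1-\frac1m\Big)^{2m}\ge\frac m{32}.$$

The estimate gives a cost of at least $m^2/(2048\,\delta)$.

For $\delta=0$, use the same examples and let $m$ grow. The backlogs do not drain, so the costs being compared have orders $m^3$ and $m^2$. ■

## 6. Conclusion

For single-destination networks satisfying (A1)–(A4), one minimum-cost flow problem determines the optimal total travel time up to a demand margin $\delta$ and a factor $O(\kappa/\delta)$. This holds with or without knowledge of future inputs. The bound is attained by a policy that builds no scenario tree, and its dependence on $\delta$ is optimal.

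The policy holds traffic, and no claim is made for nonanticipative solutions that must have the ordered solution property. The proof also uses unlimited storage, constant capacities and a single destination. Spillback and several destinations are not covered.
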